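# Exact Blind Identification of Partially Observed Linear Systems with Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system driven by unknown sparse inputs can be identified from its states, because the problem then resembles complete dictionary learning. When only outputs are measured, transmission zeros break this resemblance: no finite filter of the data need return an input, and the system need not have a stable inverse. We show that left invertibility is nevertheless enough. First, every left-invertible system with at most $n$ states and $m$ random sparse inputs is globally identifiable from $O(mn)$ consecutive outputs. This order is necessary in the worst case even with known inputs. Second, for Bernoulli–Gaussian inputs of any density below one, we give a polynomial-time algorithm that uses one output trajectory of polynomial length. It recovers non-explosive systems started at rest exactly, and all others with exponentially small error. Neither result depends on the location of the zeros, a stability margin, or a condition number.

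## I. Introduction

Blind system identification asks for the dynamics of a system whose inputs cannot be measured. We observe the outputs $y(0),\dots,y(T-1)\in\mathbb R^p$ of an unknown linear time-invariant (LTI) system

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$

with hidden states $x(t)\in\mathbb R^n$ and hidden inputs $u(t)\in\mathbb R^m$. We seek its transfer function

$$G(z)=D+C(zI-A)^{-1}B=\sum_{a\ge0}G_az^{-a}.$$

With known inputs, a finite persistently exciting trajectory determines the Markov parameters $G_a$ by linear algebra [2], [3]. With a known system, there is a developed theory for recovering sparse inputs [4], [5]. Poe, Tadipatri, Haeffele and Vidal [1] recently treated the case where both are unknown, assuming that $y=x$ and $\ker B=0$. Building on dictionary learning [6], they proved that volume minimization identifies the system under a condition called persistent scattering. Their algorithm is supported by experiments. They leave open the extension to general LTI systems and a non-asymptotic analysis.

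Partial observation changes the problem. Under full observation, each input is a linear function of $x(t)$ and $x(t+1)$, so one searches for sparse vectors in a known subspace. This fails already for $G(z)=1-z^{-1}$. No finite filter of its output returns the input, and its inverse is unbounded.

Earlier work avoids this difficulty in several ways. Higher-order statistics give consistent estimates for stable systems without zeros on the unit circle [7], [8], but these estimates are not exact at finite $T$. Exact methods cover single-input finite impulse responses without common zeros [9], static systems [10], and the matrix $A$ under full observation [13]. The closest algorithmic results concern scalar deconvolution. Kuo et al. [11] recover a shift-incoherent filter of length $n$ when the input density is below about $n^{-1/2}$. Sun and Donoho [12] allow constant density, but need an initial approximation of the filter and, for exactness with a finite window, a finite inverse.

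We know of no earlier finite-sample exact guarantee for the general model (1). Our contributions are the following.

1. We prove global identifiability of every left-invertible system under *persistent separation*, a condition on the input supports alone (Theorem III.1). Random supports satisfy it with $T=O(mn)$, which is the optimal order.
2. We give a polynomial-time algorithm for Bernoulli–Gaussian inputs of any density $\theta\in(0,1)$ (Theorem IV.1). It needs no initial guess, and it allows zeros inside, on or outside the unit circle.
3. We deduce that every left-invertible system with rational coefficients, stable or not, can be recovered exactly in finitely many steps (Corollary IV.1).

Theorem IV.1 is a complexity result. The degree of its polynomial is very large, and we report no experiments.

**Table I.** Exact recovery guarantees with unknown sparse inputs.

| Result | Systems | Inputs | Algorithm |
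|---|---|---|---|
| [1] | full state, $\ker B=0$ | persistently scattering | empirical |
| [11] | scalar, finite, incoherent | $\theta\lesssim n^{-1/2}$ | polynomial time |
| [12] | scalar, finite inverse | constant $\theta$ | convex, needs an initial guess |
| Theorem III.1 | left invertible | persistently separated, generic | none |
| Theorem IV.1(a) | left invertible, non-explosive | any $\theta<1$ | polynomial time |

### A. Notation

We write $[T]=\{0,\dots,T-1\}$, $u_i$ for channel $i$ of $u$, and $(\sigma v)(t)=v(t+1)$. Intervals consist of integers, and $\mathbf e_i$ is a standard basis vector. The Hankel matrix $H_L(v;I)$ has rows $(v(t)^\top,\dots,v(t+L-1)^\top)$ for $t\in I$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F,\|\cdot\|_*$ denote the Frobenius and nuclear norms. The root mean square of $\|v(t)\|$ over $I$ is $\mathrm{rms}_I(v)$. We write $\Pi_{\mathcal V}$ for orthogonal projection, $\Pi^\perp_{\mathcal V}$ for its complement, and $[X]_k$ for a rank-$k$ truncated SVD. The contraction of a symmetric tensor $E$ with a tensor $X$ of lower order is $E[X]$. The spectral radius of $A$ is $\rho(A)$.

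## II. Background

### A. Partially Observed Linear Systems

Let $\mathcal L$ be the class of systems (1) that are *left invertible*, meaning that $G$ has rank $m$ over the rational functions. For $y=x$ this is the assumption $\ker B=0$. We do not require minimality, so $n\ge1$ is only an upper bound on the order.

Inputs can be rescaled, reordered and shifted without affecting their sparsity. Recovery is therefore understood in the following sense.

**Definition II.1 (Equivalence).** We write $G'\cong G$ if $G'\mathbf e_j=c_jz^{-\tau_j}G\mathbf e_{\pi(j)}$ for all $j$, where $\pi$ is a permutation, $c_j\ne0$ and $\tau_j\in\mathbb Z$.

The next lemma collects the facts about $\mathcal L$ that we use. They follow from classical elimination. Rank relations like (3) underlie subspace identification, including its blind variant [14].

**Lemma II.1.** *Fix a system in $\mathcal L$, and let $\chi(z)=\det(zI-A)$ and $F=\chi G$. There are a polynomial $b\ne0$ and a polynomial matrix $W$, both of degree at most $n$, such that every trajectory satisfies*

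$$\chi(\sigma)y=F(\sigma)u,\qquad b(\sigma)u=W(\sigma)y.\tag{2}$$

*For any $L$ and $I$, let $\mathcal Y$ and $\mathcal U$ be the column spaces of $H_L(y;I)$ and $H_L(u;I)$. Then $\mathcal Y\cap\mathcal U$ has codimension at most $n$ in $\mathcal Y$ and at most $mn$ in $\mathcal U$. In particular,*

$$\operatorname{rank}(\Pi_{\mathcal Y}-\Pi_{\mathcal U})\le r:=(m+1)n.\tag{3}$$

*Proof.* See the appendix. ∎

The matrix in (3) has norm at most one, and its rank does not grow with $L$. Poles, zeros and poor conditioning are thus confined to $r$ directions. We will treat those directions as adversarial.

### B. Robust Mean Estimation

**Theorem II.1 (Steinhardt, Charikar and Valiant [15]).** *Suppose a finite list of Euclidean vectors contains a sublist, of at least three quarters of its size, with mean $\mu$ and covariance at most $\varsigma^2I$. Given the list and $\varsigma$, a polynomial-time algorithm returns $\hat\mu$ with $\|\hat\mu-\mu\|=O(\varsigma)$.*

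## III. Blind Identification by Support Minimization

We first ask how much data determines the system. Consider the sparsest explanation of the outputs:

$$\min_{(A',B',C',D')\in\mathcal L,\ x'(0),\ u'}\ \max_i\|u_i'\|_0\quad\text{s.t. the output equals } y \text{ on }[T].\tag{P}$$

Let $S_i\subseteq[T]$ be the support of the true input $u_i$. Call $u$ *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. For given supports, this excludes a set of measure zero.

**Definition III.1 (Persistently Separated).** The input $u$ is *persistently separated* if

$$|S_i\cup(S_{i'}+\tau)|>\max_j|S_j|+32mn$$

for all $i,i'$ and $0\le\tau\le3n$ with $(i',\tau)\ne(i,0)$.

The condition says that mixing two shifted inputs destroys sparsity. The next proposition extends this to every rational filter of low degree.

**Proposition III.1.** *Let $u$ be generic and persistently separated. Let $b\ne0$ be a polynomial and $a$ a row of $m$ polynomials, all of degree at most $3n$. Suppose $v\in\mathbb R^T$ satisfies $b(\sigma)v=a(\sigma)u$ on $[T-3n]$ and $\|v\|_0\le\max_j|S_j|$. Then $a/b=cz^\tau\mathbf e_i^\top$ for some $i$, $\tau\in\mathbb Z$ and $c\in\mathbb R$.*

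*Proof.* See the appendix. ∎

**Theorem III.1.** *Let $u$ be generic and persistently separated. For every system in $\mathcal L$ and every initial state, each global optimum of (P) has transfer function $G'\cong G$.*

*Proof.* Give primes to the objects that Lemma II.1 attaches to an optimum. The truth is feasible, so $\|u'_j\|_0\le\max_i|S_i|$ for all $j$. By (2),

$$(\chi b')(\sigma)u'=(W'F)(\sigma)u.$$

Proposition III.1 shows that each row of $\Phi:=W'G/b'$ has the form $cz^\tau\mathbf e_i^\top$.

The primed relations (2) also give $(b'\chi'I-F'W')(\sigma)y=0$. Applying $\chi(\sigma)$, we see that each row $a$ of $(b'\chi'I-F'W')F$ satisfies $a(\sigma)u=0$ on $[T-3n]$. Proposition III.1 with $b=1$ and $v=0$ gives $a=cz^\tau\mathbf e_i^\top$. If $c\ne0$, then $|S_i|\le3n$, which contradicts $|S_i\cup(S_i+1)|>32mn$.

Hence $(b'\chi'I-F'W')F=0$, that is, $G=G'\Phi$. Since $G$ has rank $m$, the matrix $\Phi$ is invertible. It is therefore a permutation matrix times a diagonal matrix of nonzero monomials. ∎

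**Corollary III.1.** *Let the input entries be independent, each nonzero with probability $\theta\in(0,1)$ and then drawn from a density. There is an absolute constant $c$ such that, if*

$$T\ge c\,\frac{mn+\log(1/\delta)}{\theta(1-\theta)^2},$$

*then the conclusion of Theorem III.1 holds with probability at least $1-\delta$, simultaneously for all systems and initial states.*

*Proof.* Genericity holds almost surely. The quantity $|S_i|+|S_{i'}|-|S_i\cap(S_{i'}+\tau)|-|S_j|$ has mean at least $\theta(1-\theta)T$. Each of its terms is a sum of at most two binomial variables of mean at most $\theta T$. (When $i=i'$, split the intersection by the parity of $\lfloor t/\tau\rfloor$.) By Bernstein's inequality, with probability $1-\delta$ all $O(m^2n)$ such variables are within $\theta(1-\theta)T/16$ of their means. The quantity is then at least $\theta(1-\theta)T/2>32mn$. ∎

**Remark III.1.** No guarantee for the whole class holds with $T<mn$, even for known inputs. Extend $u$ by zero to negative times. Counting equations gives rows $a_1,\dots,a_n$, not all zero, with $\sum_ja_ju(t-j)=0$ on $[T]$. The inequivalent systems $I$ and $I+\mathbf e_1\sum_ja_jz^{-j}$ both lie in $\mathcal L$ and produce the same outputs. For fixed $\theta$, hiding the inputs therefore costs only a constant factor in the worst case.

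## IV. Algorithmic Implementation

We now take $u_i(t)=\theta^{-1/2}\xi_i(t)\gamma_i(t)$, with independent $\xi_i(t)\sim\mathrm{Bernoulli}(\theta)$ and $\gamma_i(t)\sim\mathcal N(0,1)$. Unknown channel variances can be absorbed into $G$. The fourth cumulant of each entry is $\kappa=3(1-\theta)/\theta$. Running times count exact real arithmetic operations, comparisons, random draws and SVDs of polynomial size.

**Theorem IV.1.** *Let $\theta,\delta\in(0,1)$ and $K\ge1$. There is a randomized algorithm that, given $n,m,\theta,\delta,K$, reads*

$$T=\mathrm{poly}\Big(n,\,m,\,K,\,\frac1\theta,\,\frac1{1-\theta},\,\frac1\delta\Big)$$

*outputs and then works in rounds, each taking time $\mathrm{poly}(T,p)$. Round $q$ returns matrices $\hat G_0,\dots,\hat G_\ell$, with $\ell$ fixed in advance. Call the round accurate if*

$$\max_{a\le\ell}\|\hat G_a-\tilde G_a\|\le e^{-qK}\max_{a\le n}\|G_a\|$$

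*for a proper $\tilde G\cong G$ whose scale factors have modulus in $[\frac12,2]$ and whose entries have degree at most $\ell/2$. For every system in $\mathcal L$, the following hold with probability at least $1-\delta$.*

*(a) Suppose $\rho(A)\le1$, and $x(0)$ is reachable from rest in $n$ steps with input entries bounded by $e^K$ (for example, $x(0)=0$). Then every round is accurate.*

*(b) Suppose $\rho(A)\le e^K$, and $x(0)$ is arbitrary. Then the first round is accurate.*

The degree bound ensures that $\tilde G_0,\dots,\tilde G_\ell$ determine $\tilde G$. Part (a) is exact recovery in the sense of [11]: the data are fixed, and the error tends to zero geometrically. In part (b), the error is $\exp(-T^{\Omega(1)})$.

**Parameters.** Set

$$P=\Big\lceil c_0\Big(\frac{mnK}{\delta\theta(1-\theta)}\Big)^5\Big\rceil,\qquad k=\ell=P^2,\qquad L=P^8.$$

In the list $L,N,J,M,T_0$, take each term to be a sufficiently large fixed power of the one before it. Put $T=4T_0$, and choose the absolute constant $c_0$ last. Below, $\mathrm{poly}(X)$ is at most a fixed power of $X$ whose exponent does not depend on these choices. Thus $\mathrm{poly}(L)/\sqrt N$, for instance, is as small a power of $L$ as we need. We use the intervals

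$$I_1=[3T_0],\qquad I_2=[T_0,2T_0),\qquad I_3=[T_0+2J,2T_0-2J).$$

### A. Initialization

By (3), whitened output windows are an isometric image of input windows, up to an error that does not grow with the window length. We estimate their fourth cumulant robustly, in the spirit of [17], and decompose it by random contractions, as in [16]. Let $\mathrm{He}_j(v)=\mathbb E(v+\mathrm i\gamma)^{\otimes j}$ be the Hermite tensor, where $\gamma$ is a standard Gaussian vector.

**Step 1 (candidates).** Let $d=mM$. Take an orthonormal basis of the column space of $H_M(y;I_1)$, multiply it by $\sqrt{|I_1|}$, and pad it with zero columns to width $d+n$. Call the rows $\tilde y(t)$. Apply Theorem II.1 to the tensors $\mathrm{He}_4(\tilde y(t))$, with $\varsigma$ a large constant times $r^2\theta^{-3/2}$. Symmetrize the result and divide by $\kappa$ to get $\hat{\mathcal T}$.

Draw $d^4$ independent standard Gaussian matrices $\Xi$. For each vector $\hat\psi$ in an orthonormal eigenbasis of each $\hat{\mathcal T}[\Xi]$, and each $j\in[M]$, form the candidate $v(t)=\langle\hat\psi,\tilde y(t-j)\rangle$.

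**Step 2 (selection).** Let $V=H_J(v;I_2)/\sqrt{T_0}$, and let $\mathcal Y$ be the column space of $H_J(y;I_2)$. Accept $v$ if

$$\|V\|\le1+J^{-1/2},\qquad\|\Pi_{\mathcal Y}^\perp V\|_F\le2\sqrt r,\tag{4}$$

$$\frac1{T_0}\sum_{t\in I_2}\min\{v(t+j)^4,P^4\}\ge3+\kappa-J^{-1/2}\quad\text{for all }j\in[J].\tag{5}$$

Group two accepted candidates $v,v'$ together if, for some $|j|\le128r$, the average of $v\cdot\sigma^jv'$ over $I_3$ exceeds $1/2$ in modulus. Keep one candidate per group and apply $\sigma^{64r}$ to it. Call the results $v_1,v_2,\dots$.

**Step 3 (supports).** Tile $I_3$, up to a remainder, by intervals of length $4N$, and choose one tile $I_+$ uniformly at random. On $I_+$, set to zero all entries of the $v_j$ of modulus at most $N^{-2}$. Let $I_0$ be the middle $2N$ points of $I_+$.

Let $\mathcal E$ be the regularity event for the inputs defined in Lemma A.1.

**Proposition IV.1.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and Steps 1–3 return exactly $m$ sequences with the following property. There are a permutation $\pi$, signs, and lags $0\le\tau_j\le128r$ such that, on $I_+$, the sequence $v_j$ has the same support as*

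$$s_j:=\pm\sigma^{\tau_j}u_{\pi(j)}$$

*and satisfies $\|v_j-s_j\|\le N^{-2}$.*

*Proof.* See the appendix. ∎

### B. Exact Refinement

Fix one channel, drop its index, and let $\xi$ be the support indicator of $s$, which is now known on $I_+$. For $v$ defined on an interval $I$, let $H(v)$ be the Hankel matrix of all its windows of length $L$. Let $\mathcal Y,\mathcal U$ be the corresponding column spaces for $y,u$. Let $I^\circ$ be $I$ with $L$ points removed from each end.

We use a masked version of Cadzow's iteration [18]:

$$v^+=\xi\cdot\frac1LH^*\Big(\Pi_{\mathcal Y}H(v)+\big[\Pi^\perp_{\mathcal Y}H(v)\big]_k\Big)\quad\text{on }I^\circ.\tag{6}$$

Here the adjoint $H^*$ sums antidiagonals.

**Proposition IV.2.** *Assume $\mathcal E$, and let $I\subseteq I_0$ with $|I^\circ|\ge N$. If $v=cs+h$ on $I$, then $v^+=c^+s+h^+$ on $I^\circ$, where*

$$\|h^+\|^2\le\frac{1+\theta}2\|h\|^2,\qquad|c^+-c|\le\|h\|.$$

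*Proof.* See the appendix. ∎

The rate is independent of the system, but each step loses $2L$ samples. We win them back by data-driven simulation [3].

Let $I_*$ be $I_0$ with $L^2$ points removed from each end. Let $\mathcal G$ be the space of weight sequences supported on $\{t:[t-4\ell,t+4\ell]\subseteq I_*\}$, and write

$$(g\star v)(a)=\sum_tg(t)v(t+a).$$

Round $q$ consists of the next three steps, with $\varepsilon=\varepsilon_q:=e^{-qP^6}$.

**Step 4 (contraction).** Apply (6) $L$ times to each $v_j$, starting on $I_0$ and ending on $I_*$.

**Step 5 (read-out).** Let $\mathbf v=(v_1,\dots,v_m)$. For each $j$, solve

$$\min_{g\in\mathcal G}\sum_{|a|\le\ell}\|(g\star\mathbf v)(a)-1_{a=0}\,\mathbf e_j\|^2+\varepsilon^2\|g\|^2\quad\text{s.t. } g\star y=0\text{ on }[-\ell,-1].\tag{7}$$

Return $(g\star y)(a)$ as column $j$ of $\hat G_a$, for $0\le a\le\ell$.

**Step 6 (extension).** For each channel and each $t\in I_0$, solve

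$$\min_{g\in\mathcal G}\sum_{|a|\le\ell,\ \xi(t+a)=0}(g\star v)(a)^2+\varepsilon^2\|g\|^2\quad\text{s.t. } g\star y=\sigma^ty\text{ on }[-2\ell,2\ell].\tag{8}$$

Use $\xi(t)(g\star v)(0)$ as the value of $v(t)$ in the next round.

**Proposition IV.3.** *Assume $\mathcal E$, and suppose $\|v_j-c_js_j\|\le\varepsilon$ on $I_*$ with $c_j\in[\frac12,2]$ for all $j$.*

1. *If $\rho(A)\le e^K$, Step 5 has error at most $e^{P^4}\varepsilon\max_{a\le n}\|G_a\|$ relative to the system $\tilde G\mathbf e_j=\pm c_j^{-1}z^{-\tau_j}G\mathbf e_{\pi(j)}$.*
2. *Under the hypotheses of Theorem IV.1(a), Step 6 returns sequences with $\|v_j-c_js_j\|\le e^{P^2}\varepsilon$ on $I_0$.*

*Proof.* See the appendix. ∎

*Proof of Theorem IV.1.* Work on the event of Proposition IV.1. Since $\sqrt{(1+\theta)/2}\le e^{-1/P}$, Step 4 multiplies the error by at most $e^{-P^7}$. It changes $c_j$ by at most $2P$ times the starting error.

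Round 1 starts with $c_j=1$ and error at most $N^{-2}$, so its error on $I_*$ is at most $\varepsilon_1$. Under (a), Step 6 turns an error $\varepsilon_q$ into at most $e^{P^2}\varepsilon_q$, and the next Step 4 reduces this below $\varepsilon_{q+1}$. Throughout this induction,

$$|c_j-1|\le2P\Big(N^{-2}+\sum_{q\ge1}e^{P^2}\varepsilon_q\Big)\le\frac12.$$

Both claims now follow from Proposition IV.3(1), because $e^{P^4}\varepsilon_q\le e^{-qK}$. Apart from Theorem II.1, every step is linear algebra of size $\mathrm{poly}(T,p)$. ∎

**Corollary IV.1.** *Let a system in $\mathcal L$ have rational matrices of total bit size at most a known $\beta$, and any initial state. With probability $1-\delta$, a transfer function equivalent to $G$ can be computed exactly, with time and samples polynomial in $\beta,n,m,1/\theta,1/(1-\theta),1/\delta$.*

*Proof.* The entries of $G_0,\dots,G_{3n}$ and their ratios have polynomial bit size, and $\log\rho(A)$ is polynomially bounded above. Apply Theorem IV.1(b) with $K$ a large enough polynomial. In each column of $\tilde G$, thresholding locates the first nonzero Markov parameter, whose index is at most $n+\tau_j$. Divide it and the next $2n$ parameters by one of its nonzero entries. Continued fractions recover these ratios exactly, and they determine the column up to scale and delay. ∎

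## V. Conclusions

Left invertibility suffices for blind identification with sparse inputs, both in principle and in polynomial time. In long windows, the outputs span the same space as the inputs except in boundedly many directions, and sparsity resolves those directions.

Three questions remain. The first is how closely an efficient algorithm can approach the $O(mn)$ samples of Corollary III.1. The second is whether Theorem IV.1(a) extends to explosive systems with real coefficients, with $T$ independent of the system. The third is what survives with measurement noise, where some dependence on conditioning must return.

## Appendix: Proofs and Lemmata

### A. Identifiability

*Proof of Lemma II.1.* Multiplying $(\sigma I-A)x=Bu$ by $C\operatorname{adj}(\sigma I-A)$ gives the first relation in (2). For the second, select $m$ outputs $\bar y$ whose transfer matrix $\bar G$ is nonsingular, and form the Rosenbrock matrix

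$$R(z)=\begin{bmatrix}zI-A&-B\\ \bar C&\bar D\end{bmatrix}.$$

Its minors have degree at most $n$, and $b:=\det R=\chi\det\bar G\ne0$. Multiplying $R(\sigma)(x,u)=(0,\bar y)$ by the adjugate gives the second relation. At time $t$, both relations involve only times $t,\dots,t+n$, so they also apply to finite trajectories.

Each output window is a linear function of the input window and the state at its start. Hence $\dim(\mathcal Y+\mathcal U)\le\dim\mathcal U+n$, which is the first codimension bound. The coefficient vectors of $z^jb(z)\mathbf e_i$, $0\le j<L-n$, are independent, and $H_L(u;I)$ maps them into $\mathcal Y$. They span a subspace of $\mathbb R^{mL}$ of codimension at most $mn$, which gives the second bound. Subtracting $\Pi_{\mathcal Y\cap\mathcal U}$ from both projections gives (3). ∎

*Proof of Proposition III.1.* Put $d=3n$ and expand $a/b=\sum_{j,i}\phi_{j,i}z^{-j}\mathbf e_i^\top$ at infinity. Suppose at least two coefficients are nonzero. Let $(j_0,i)$ and $(j_1,i')$ index the first two in lexicographic order.

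We have $j_0=\deg b-\deg a\in[-d,d]$. The nonzero Laurent polynomial $a-\phi_{j_0,i}z^{-j_0}b\,\mathbf e_i^\top$ has top exponent $\deg b-j_1$ and no exponent below $\min(0,-j_0)$. Therefore

$$0\le\tau:=j_1-j_0\le\max(\deg a,\deg b)\le d.$$

Extend $u$ by zero and set $\bar v(t)=\sum_{j,l}\phi_{j,l}u_l(t-j)$. Then $b(\sigma)(v-\bar v)=0$ on $[T-d]$. Let $\mathbb F$ be the field generated by the coefficients of $a,b$ and the first $\deg b$ values of $v-\bar v$. It contains every $\phi_{j,l}$ and all values of $v-\bar v$ on $[T-d]$. Its transcendence degree is at most $Q:=(m+1)(d+1)+d$.

Let $Z=\{t\in[T-d]:v(t)=0\}$. Each $t\in Z$ gives an affine equation over $\mathbb F$ in the nonzero entries of $u$. These equations have rank at most $Q$. Otherwise the entries would generate a field of transcendence degree smaller than their number, contrary to genericity. We exhibit two triangular subsystems.

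- For $t\in Z\cap(S_i+j_0)$, the equation contains the unknown $u_i(t-j_0)$. No earlier equation contains it.
- For $t\in(Z\cap(S_{i'}+j_1))\setminus(S_i+j_0)$, the equation contains $u_{i'}(t-j_1)$. An earlier equation $t'$ can contain this unknown only through $\phi_{j_0,i}$. That forces $t'\in S_i+j_0$, so $t'$ is not in this subsystem.

Each subsystem therefore has at most $Q$ equations. At most $3d$ points of $(S_i+j_0)\cup(S_{i'}+j_1)$ lie outside $[T-d]$. Hence

$$\|v\|_0\ge|S_i\cup(S_{i'}+\tau)|-2Q-3d.$$

Since $2Q+3d\le32mn$, this contradicts persistent separation. ∎

### B. Regularity of the Inputs

**Lemma A.1.** *With probability at least $1-\delta/2$, the following event $\mathcal E$ holds. Its statements range over all channels, intervals $I$, times and lags for which the variables involved lie in $[T]$.*

**(E1)** *We have $|u_i(t)|\le P$. Every monomial $f(t)$ of degree at most 8 in the variables $u_i(t+j),\xi_i(t+j)$ satisfies $|\sum_{t\in I}(f(t)-\mathbb Ef)|\le P\sqrt{|I|}$.*

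**(E2)** *We have $\sup_\omega|\sum_{t\in I}(\xi_i(t)-\theta)e^{\mathrm i\omega t}|\le P\sqrt{|I|}$.*

**(E3)** *Let $b$ be as in (2). Every sequence $f$ on $[-\ell,\ell]$ with $b(\sigma)f=0$ on $[-\ell,\ell-n]$ satisfies*

$$f(0)^2\le\sum_{|a|\le\ell,\ \xi_i(t+a)=0}f(a)^2.$$

Since (E1) controls all monomials at once, it also controls averages of polynomials whose coefficients depend on the data.

*Proof.* Clip the Gaussians at $\lambda$, a large constant times $\sqrt{\log(mT/\delta)}$. With probability $1-\delta/8$ no entry changes, and each expectation changes by at most $\theta^{-4}/T$. A sum in (E1) depends on at most $8|I|$ independent pairs $(\xi,\gamma)$, and each pair affects at most 8 terms. McDiarmid's inequality and a union bound over $(mT)^{O(1)}$ sums give deviations $O(\theta^{-4}\lambda^9\sqrt{|I|})$. This proves (E1), since $\theta^{-4}\le P^{4/5}$ and $\lambda^2=O(\log P)$. Hoeffding's inequality on a grid of $O(T^2)$ frequencies proves (E2).

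For (E3) we use a leverage argument similar to that of [19]. Remove the factors of $z$ from $b$, and let $\mathcal K$ be the space of two-sided solutions of the resulting recurrence. This space is shift invariant and has dimension at most $n$. With $\ell_0=\ell-n$, each $f$ in (E3) agrees on $[-\ell_0,\ell_0]$ with an element of $\mathcal K$.

Let $\Omega\subset\mathbb Z$ be a Bernoulli set of density $\nu$. Call $t$ *exposed* if some $f\in\mathcal K$ has

$$f(t)^2>\sum_{t'\in\Omega,\ 0<|t'-t|\le\ell_0}f(t')^2.$$

Consider the projection onto the restriction of $\mathcal K$ to $\Omega\cap[\ell_0]$. Its trace is at most $n$, and its diagonal exceeds $1/2$ at exposed points. So $\Omega\cap[\ell_0]$ has at most $2n$ exposed points. Exposure is stationary and independent of the event $t\in\Omega$. It therefore has probability at most $2n/(\nu\ell_0)$.

The zero set of a channel is distributed as a union of $P$ independent Bernoulli sets of density $\nu\ge(1-\theta)/P$. For each of them, the bound above is at most $1/2$. A point exposed for the union is exposed for all $P$ sets, which has probability at most $2^{-P}$. A union bound over $mT$ points completes the proof. ∎

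### C. Initialization

Let $U(t)\in\mathbb R^d$ be row $t$ of $H_M(u;I_1)$. Its coordinates are indexed by pairs $\alpha$ consisting of a lag and a channel.

**Lemma A.2.** *On $\mathcal E$, there is a matrix $\Psi$ with orthonormal columns $\psi_\alpha$ such that*

$$\tilde y(t)=\Psi U(t)+\Delta(t),\qquad\mathrm{rms}_{I_1}(\Delta)^2\le3r.$$

*Moreover, $\hat{\mathcal T}=\sum_\alpha\psi_\alpha^{\otimes4}+E$ with $\|E\|_F\le P$.*

*Proof.* By (E1), $H_M(u;I_1)/\sqrt{|I_1|}$ is within Frobenius distance $\mathrm{poly}(M)/\sqrt{T}$ of an orthonormal basis of $\mathcal U$. Complete one orthonormal basis of $\mathcal Y\cap\mathcal U$ to bases of $\mathcal Y$ and of $\mathcal U$. After zero padding, these differ by at most $\sqrt n+\sqrt{mn}\le\sqrt{2r}$ in Frobenius norm. Undoing the two changes of basis gives the first claim.

The entries of $\mathrm{He}_j(U)$ are products of univariate Hermite polynomials in distinct coordinates. Factors of degree 1, 2 or 3 have mean zero, and a factor of degree 4 has mean $\kappa$. Thus $\mathbb E\,\mathrm{He}_j(U)=0$ for $1\le j\le3$, and $\mathbb E\,\mathrm{He}_4(U)=\kappa\sum_\alpha\mathbf e_\alpha^{\otimes4}$.

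For $j\le4$, two entries that involve different sets of coordinates are uncorrelated. Indeed, a coordinate present in only one of them either contributes a mean-zero factor, or has degree 4, in which case the entries are independent. So each entry is correlated with $O(1)$ others, and each has variance $O(\theta^{-3})$. The covariance of $\mathrm{He}_j(U)$ therefore has norm $O(\theta^{-3})$. By (E1), the same bound holds for its empirical second moment over $I_1$, taken about its expectation.

Call $t$ an *inlier* if $\|\Delta(t)\|^2\le12r$. At least three quarters of $I_1$ are inliers. Let $\gamma'$ be standard Gaussian on the $n$-dimensional orthogonal complement of the range of $\Psi$, and put $R_j(t)=\mathbb E_{\gamma'}(\Delta(t)+\mathrm i\gamma')^{\otimes j}$. For an inlier, $\|R_j(t)\|_F=O(r^{j/2})$. For any symmetric tensor $X$ with $\|X\|_F=1$,

$$\langle X,\mathrm{He}_4(\tilde y)\rangle=\sum_{j=0}^4\binom4j\big\langle X[\Psi^{\otimes j}\mathrm{He}_j(U)],R_{4-j}\big\rangle.$$

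For $j\le3$, the second-moment bound applied to each slice of $X$ shows that $\|X[\Psi^{\otimes j}\mathrm{He}_j(U)]\|_F^2$ has average $O(\theta^{-3})$. The term $j=4$ has mean square deviation $O(\theta^{-3})$ from $\langle X,\kappa\sum_\alpha\psi_\alpha^{\otimes4}\rangle$.

Over the inliers, $\mathrm{He}_4(\tilde y)$ therefore has second moment at most $\varsigma^2$ about $\kappa\sum_\alpha\psi_\alpha^{\otimes4}$ in every direction. This bounds both the inlier covariance and the bias of the inlier mean. Theorem II.1 gives $\|E\|_F=O(\varsigma/\kappa)\le P$. ∎

**Lemma A.3.** *On $\mathcal E$, with probability at least $1-\delta/8$ over the matrices $\Xi$, each channel $i$ has a candidate $v$ with $\sum_{t\in[T_0,2T_0+J)}(v(t)\mp u_i(t))^2\le3T_0M^{-2/3}$.*

*Proof.* Lemma A.2 gives

$$\sum_\alpha\Big(\|E[\psi_\alpha]\|_F^2+\mathrm{rms}_{I_1}(\langle\psi_\alpha,\Delta\rangle)^2\Big)\le2P^2.$$

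Among the $M$ indices of channel $i$, choose $\alpha$ whose term is at most $\mu^2:=2P^2/M$. Put $\psi=\psi_\alpha$ and $\Pi=I-\psi\psi^\top$.

The numbers $\zeta_\beta=\psi_\beta^\top\Xi\psi_\beta$ are standard Gaussians, and $\zeta=\zeta_\alpha$ is independent of $\Xi'=\Xi-\zeta\psi\psi^\top$. The matrix

$$Q=\sum_{\beta\ne\alpha}\zeta_\beta\psi_\beta\psi_\beta^\top+\Pi E[\Xi']\Pi$$

depends only on $\Xi'$, annihilates $\psi$, and satisfies

$$\|\hat{\mathcal T}[\Xi]-\zeta\psi\psi^\top-Q\|\le|\zeta|\mu+2\|E[\Xi']\psi\|.$$

Let $\lambda=2\sqrt{\log d}$. By Gaussian tails and Markov's inequality, with probability at least $1/2$,

$$\max_{\beta\ne\alpha}|\zeta_\beta|\le\lambda,\qquad\|E[\Xi']\|_F\le3P,\qquad\|E[\Xi']\psi\|\le3\mu.$$

Weyl's inequality then leaves at most $9P^2$ eigenvalues of $Q$ above $\lambda+1$. So at least half of the real interval $[\lambda+2,\lambda+3]$ is at distance $1/(36P^2)$ or more from the spectrum of $Q$. The variable $\zeta$ falls in this set with probability at least $d^{-3}$.

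When it does, the Davis–Kahan theorem gives a simple eigenvalue of $\hat{\mathcal T}[\Xi]$ whose eigenvector $\hat\psi$ is within $O(P^2\lambda\mu)$ of $\pm\psi$. Since $\tilde y$ is whitened,

$$\mathrm{rms}_{I_1}(\langle\hat\psi,\tilde y\rangle\mp U_\alpha)=O(P^2\lambda\mu)\le M^{-1/3}.$$

Shifting by the lag of $\alpha$ gives the required candidate. The probability that all $d^4$ draws fail for some channel is at most $me^{-d/2}$. ∎

*Proof of Proposition IV.1.* Assume $\mathcal E$, and let $\mathcal U$ be the column space of $H_J(u;I_2)$. By (E1), the columns of $H_J(u;I_2)/\sqrt{T_0}$ are orthonormal up to an error $\mathrm{poly}(J)/\sqrt{T_0}$.

*Every channel is accepted.* By (3) and (E1), the sequence $\pm u_i$ satisfies (4) and (5) with slack at least $J^{-1/2}/2$. The function $\min(x^4,P^4)$ is $4P^3$-Lipschitz. Replacing $\pm u_i$ by the candidate of Lemma A.3 therefore changes each statistic by at most $\mathrm{poly}(J)M^{-1/3}$, so this candidate is accepted.

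*Every accepted candidate is close to a shifted input.* By (3) and (4),

$$\|\Pi_{\mathcal U}^\perp V\|_F\le4\sqrt r.\tag{9}$$

Hence some column $j$ of $V$ is within $4\sqrt{r/J}$ of its projection $H_J(u;I_2)a/\sqrt{T_0}$, where $\|a\|\le1+2J^{-1/2}$. The linear form with coefficients $a$ has population fourth moment $3\|a\|^4+\kappa\|a\|_4^4$. By (5), the Lipschitz bound and (E1),

$$3\|a\|^4+\kappa\|a\|_4^4\ge3+\kappa-O(P^3\sqrt{r/J}).$$

It follows that $\|a\|_\infty^2\|a\|^2\ge\|a\|_4^4\ge1-P^4J^{-1/2}$. So $a$ is within $O(P^2J^{-1/4})$ of a signed basis vector. Thus, for some $i$ and $|\tau|<J$,

$$\mathrm{rms}_{I_2+j}(v\mp\sigma^\tau u_i)\le J^{-1/5}.$$

*The shift is small.* There are $|\tau|$ indices $j'\in[J]$ with $j'+\tau\notin[J]$. Restrict to the rows $I_3$, which can only decrease distances to $\mathcal U$. On these rows, column $j'$ of $V$ is within $J^{-1/5}$ of $\pm\sigma^{j'+\tau}u_i/\sqrt{T_0}$. By (E1), the latter has distance at least $3/4$ from the restriction of $\mathcal U$. Each such column contributes at least $1/4$ to the square of the left side of (9), so $|\tau|\le64r$.

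By (E1), the correlation rule in Step 2 now groups candidates exactly by channel. After the final shift, $0\le\tau_j\le128r$ and $\mathrm{rms}_{I_3}(v_j-s_j)\le2J^{-1/5}$.

*The supports are exact.* The tile $I_+$ is independent of everything else. The total squared error on it has conditional mean $O(mNJ^{-2/5})$, so it is at most $N^{-4}$ except with probability $\delta/8$. The probability that some input within distance $P$ of $I_+$ has modulus in $(0,2N^{-2}]$ is $O(m/N)\le\delta/8$. Outside these events, thresholding finds the supports and does not increase the error. The failure probabilities sum to less than $\delta$. ∎

### D. Contraction

The next lemma is a matrix form of a known property of hard thresholding [20].

**Lemma A.4.** *If $\operatorname{rank}\Lambda_0\le P<k$, then*

$$\|[\Lambda_0+Z]_k-\Lambda_0\|_F^2\le\Big(1+4\sqrt{P/(k-P)}\Big)\|Z\|_F^2.$$

*Proof.* Write the discarded part as $R=\Lambda_0+Z-[\Lambda_0+Z]_k=\Pi_1(\Lambda_0+Z)\Pi_2$, with orthogonal projections $\Pi_1,\Pi_2$. Then $\|R\|_F\le\|Z\|_F$, and Weyl's inequality gives $\|R\|\le\|Z\|_F/\sqrt{k-P}$. The left side equals

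$$\|Z-R\|_F^2=\|Z\|_F^2-\|R\|_F^2+2\langle\Pi_1\Lambda_0\Pi_2,R\rangle.$$

The matrix $\Pi_1\Lambda_0\Pi_2=R-\Pi_1Z\Pi_2$ has rank at most $P$ and Frobenius norm at most $2\|Z\|_F$. The inner product is therefore at most $2\sqrt P\|Z\|_F\|R\|$. ∎

*Proof of Proposition IV.2.* All but $\tau$ columns of $H(s)$ lie in $\mathcal U$. By (3), the matrix $\Lambda_0=c\,\Pi_{\mathcal Y}^\perp H(s)$ has rank at most $r+\tau\le P$. On $I^\circ$ we have $H^*H(s)=Ls$, so

$$v^+-cs=\xi f,\qquad f=\tfrac1LH^*\Gamma\big|_{I^\circ},$$

$$\Gamma=\Pi_{\mathcal Y}H(h)+\big([\Lambda_0+\Pi_{\mathcal Y}^\perp H(h)]_k-\Lambda_0\big).$$

If $h=0$, then $\Gamma=0$. Otherwise scale so that $\|h\|=1$, which gives $\|H(h)\|_F^2\le L$. The two summands of $\Gamma$ have orthogonal column spaces. Lemma A.4 yields

$$\|f\|^2\le\|\Gamma\|_F^2/L\le1+O(P^{-1/2}).$$

By (3), $\Gamma=\Pi_{\mathcal U}H(h)+\Lambda$ with $\operatorname{rank}\Lambda\le2k$ and $\|\Lambda\|_F\le3\sqrt L$. Split $f=f_1+f_2$ accordingly, so that $\|f_1\|\le1$.

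Put $\eta=\xi-\theta$ and $\hat s=s/\|s\|$ on $I^\circ$. Let $h^+$ be the component of $\xi f$ orthogonal to $s$. Then $|c^+-c|\le\|f\|/\|s\|\le1$, and

$$\|h^+\|^2=\theta\|f\|^2+\sum_{t\in I^\circ}\eta(t)f(t)^2-\langle f,\hat s\rangle^2.\tag{10}$$

We bound the last two terms of (10) in three parts. Write $\epsilon$ for any quantity of modulus at most $\mathrm{poly}(L)/\sqrt N$.

*Terms involving only $f_1$.* Each column of $\Pi_{\mathcal U}H(h)$ is a combination of shifted inputs. Hence on $I^\circ$,

$$f_1=\sum_{|j|<L}\sum_ia_{j,i}\,\sigma^ju_i$$

with coefficients that do not depend on time. By (E1), $|I^\circ|\,\|a\|^2\le2$. Let $a_*$ be the coefficient of the shifted input $\pm s$. The expectation of $\eta(t)$ times two input entries is $1-\theta$ when both are the entry underlying $s(t)$, and is zero otherwise. So (E1) gives

$$\sum\eta f_1^2-\langle f_1,\hat s\rangle^2=(1-\theta)|I^\circ|a_*^2-|I^\circ|a_*^2+\epsilon\le\epsilon.$$

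*Cross terms.* Let $\phi$ be $\eta f_1$ or $\hat s$, extended by zero to $I$. The entries of $H(\phi)^\top H(\phi)$ are autocorrelations of $\phi$, and the diagonal entries are at most 1.

For $j\ne0$, the expectation of $\eta(t)\eta(t+j)$ times any two input entries vanishes. If the entries are distinct, this follows from sign symmetry. If they coincide, one of the two factors $\eta$ is independent of the rest. Also $\mathbb E\,s(t)s(t+j)=0$. By (E1), the off-diagonal entries are therefore of size $\epsilon$, and $\|H(\phi)\|\le2$. Consequently,

$$|\langle\phi,f_2\rangle|=\tfrac1L|\langle H(\phi),\Lambda\rangle|\le\tfrac2L\|\Lambda\|_*=O(\sqrt{k/L}).$$

*The term $\sum\eta f_2^2$.* Cut $I^\circ$ into consecutive blocks $\mathcal B$ of length $L$, the last possibly shorter. Let $\Lambda_{\mathcal B}$ retain the rows of $\Lambda$ whose windows meet $\mathcal B$, with the other rows set to zero. Each row is retained at most twice, and $f_2=\frac1LH^*\Lambda_{\mathcal B}$ on $\mathcal B$.

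The map $H^*$ sends an outer product of two unit vectors to their convolution. By Cauchy–Schwarz, the Fourier transform of this convolution has norm at most 1 in $L^1(d\omega/2\pi)$. By the SVD, the transform of $H^*\Lambda_{\mathcal B}$ has $L^1$ norm at most $\|\Lambda_{\mathcal B}\|_*\le\sqrt{2k}\|\Lambda_{\mathcal B}\|_F$. Applying Fourier inversion to both factors of $f_2^2$ and using (E2), we get

$$\Big|\sum_{t\in\mathcal B}\eta f_2^2\Big|\le P\sqrt L\cdot\frac{2k\|\Lambda_{\mathcal B}\|_F^2}{L^2}.$$

The sum over all blocks is at most $36Pk/\sqrt L$.

With $k=P^2$ and $L=P^8$, these bounds turn (10) into $\|h^+\|^2\le\theta+O(P^{-1/2})\le(1+\theta)/2$. ∎

### E. Read-out and Extension

We need a quantitative form of the fundamental lemma of [2]. Related forms appear in [21]. The constant below involves the system only through $\bar\rho=\max(1,\rho(A))$.

**Lemma A.5.** *Assume $\mathcal E$. Let $(u',y')$ be a trajectory of (1) on $(-\infty,3\ell]$ whose state and input vanish except during the last $t_0$ time steps. Suppose its input entries are bounded by $\beta$. Then some $g\in\mathcal G$ satisfies $g\star(u,y)=(u',y')$ on $[-2\ell,2\ell]$ and*

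$$\|g\|\le\beta\sqrt{7m\ell}\,(2t_0\bar\rho^{\,t_0})^n.$$

*Proof.* Let $w$ solve $\chi(\sigma)w=u'$ and vanish in the far past. Then $y'=F(\sigma)w$, because both sides vanish in the far past and have the same image under $\chi(\sigma)$. Inverting one linear factor of $\chi$ over $t_0$ steps multiplies the sup norm by at most $t_0\bar\rho^{\,t_0-1}$. So the entries of $w$ up to time $3\ell$ are bounded by $\beta(t_0\bar\rho^{\,t_0-1})^n$.

Consider the input windows of radius $3\ell$ whose centers $t$ satisfy $[t-5\ell,t+5\ell]\subseteq I_*$. By (E1), the matrix of these windows has full column rank and smallest singular value at least 1. Hence some $g'$ supported on these centers has $g'\star u=w$ on $[-3\ell,3\ell]$, with $\|g'\|$ at most the norm of $w$ on that interval.

Let $g$ be the convolution of $g'$ with the coefficients of $\chi$, whose $\ell_1$ norm is at most $(2\bar\rho)^n$. Then $g\in\mathcal G$ has the stated norm. On $[-2\ell,2\ell]$ we have $g\star u=\chi(\sigma)w=u'$, and (2) gives

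$$g\star y=g'\star\chi(\sigma)y=g'\star F(\sigma)u=F(\sigma)w=y'.\qquad∎$$

*Proof of Proposition IV.3.* Write $v_j=c_js_j+h_j$. We repeatedly use the bound $|(g\star h_j)(a)|\le\varepsilon\|g\|$.

*Part 1.* Let $u'$ be the impulse of size $\pm1/c_j$ in channel $\pi(j)$ at time $\tau_j$, applied from rest. Its output is $y'(a)=\tilde G_a\mathbf e_j$. Lemma A.5 with $t_0=4\ell$ and $\beta=2$ gives weights of norm at most $R=e^{P^3}$ that reproduce this trajectory. They are feasible for (7), with objective at most $4m\ell\varepsilon^2R^2$.

The minimizer $g$ therefore has $\|g\|\le2\sqrt{m\ell}R$ and residual at most $2\sqrt{m\ell}\,\varepsilon R$. It follows that $u''=g\star u-u'$ has norm at most $\mathrm{poly}(P)\varepsilon R$ on $[-\ell+P,\ell]$. The sequence $y''=g\star y-y'$ vanishes on $[-\ell,-1]$ and satisfies $\chi(\sigma)y''=F(\sigma)u''$ on $[-n,\ell-n]$.

The norms of the coefficients of $F=\chi G$ sum to at most $(n+1)(2e^K)^n\max_{a\le n}\|G_a\|$. Solving the recurrence forward to time $\ell$ costs a further factor of at most $(2\ell e^{2\ell K})^n$. Together these give the stated bound.

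*Part 2.* Fix a channel and a time $t\in I_0$. Extend the true trajectory into the past by the input that steers the state from rest to $x(0)$, and recenter it at $t$. Apply Lemma A.5 with $\bar\rho=1$, $t_0=2T$ and $\beta=\max(P,e^K)$. It gives feasible weights for (8) of norm at most $R=e^{2P}$, with objective at most $4\ell\varepsilon^2R^2$. The minimizer $g$ therefore has $\|g\|\le2\sqrt\ell R$ and residual at most $2\sqrt\ell\,\varepsilon R$.

Put $f=c\,(g\star s-\sigma^ts)$ on $[-\ell,\ell]$. The constraint in (8) and the second relation in (2) give $b(\sigma)f=0$ on $[-\ell,\ell-n]$. Wherever $\xi(t+a)=0$, we have $f(a)=(g\star v)(a)-(g\star h)(a)$. By (E3),

$$|f(0)|\le2\sqrt\ell\,\varepsilon R\,\big(1+\sqrt{2\ell+1}\big).$$

Hence $|(g\star v)(0)-cs(t)|\le|f(0)|+\varepsilon\|g\|\le8\ell\varepsilon R$. Multiplying by $\xi(t)$ does not increase the error. Over all of $I_0$, the error is at most $8\ell\varepsilon R\sqrt{2N}\le e^{P^2}\varepsilon$. ∎
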